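# Off-policy Monte Carlo agents with hidden interruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose each action of an agent is overridden, with known probability, by an unknown policy that may use private information. If the overrides are hidden, the agent has no importance weights, and no fixed behaviour policy lets it learn the value of its own policy. This paper shows that varying the behaviour policy between episodes can replace the importance weights, and finds exactly when and at what cost. It gives a necessary and sufficient condition on the override probabilities for convergence in all environments, Markov or not. If these probabilities must be at least $\theta$ and episodes have $H$ steps, learning passes from impossible to exponentially accurate at $e^{\Gamma(\theta)H}$ episodes. The exponent is determined for every $\theta$. Classical Chebyshev extrapolation attains it if and only if $\theta\ge1/4$. For small $\theta$ the exponent is asymptotic to $\pi^2\theta$, while that of Chebyshev extrapolation is asymptotic to $4\sqrt\theta$.

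**Keywords:** Monte Carlo agents, off-policy, safe interruptibility, hidden confounding, sample complexity

## 1 Monte Carlo without importance weights

An off-policy Monte Carlo agent estimates the value of an evaluation policy $\mu$ by reweighting returns obtained under a behaviour policy [15]. Armstrong [1] studied behaviour policies that change with the episode number $n$, such as

$$\rho_n=(1-\theta_n)\mu+\theta_n\mu'.$$

Here each step is independently handed to $\mu'$ with probability $\theta_n$. He showed that importance sampling can fail if $\theta_n\to1$ quickly, and that it succeeds in finite Markov decision processes for slow schedules such as $\theta_n=1-1/\log n$. The same mixture models an operator who interrupts an agent [10], so the steps handed to $\mu'$ will be called *interruptions*.

Importance sampling needs the executed actions and their probabilities. These are unavailable if the operator acts on private information, or if the override happens out of the agent's sight, as when a teammate is interrupted [5]. This paper treats that case.

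**Assumption 1** *The following hold throughout.*

*(a) Each episode starts afresh in a fixed environment, which need not be finite, Markov or fully observed. Episodes end almost surely, and the return is integrable under $\mu$.*

*(b) In episode $n$, independent coins of bias $\theta_n\in[0,1]$ select the interrupted steps, and $\theta_n$ has no other effect. The unknown policy $\mu'$ is the same in all episodes. It may use the whole history of the episode, including hidden states.*

*(c) The agent knows $\theta_n$ and sees the length $L_n$ and return $R_n$. It may have other observations, but it is not shown the coins.*

Some restriction on how $\mu'$ changes is unavoidable. If $\inf\theta_n>0$, an operator free to change $\mu'$ could dilute it with $\mu$ so as to keep $\rho_n$ constant.

Write $\mathrm E_z$ for expectation when the interruption probability is $z$. The target is $V=\mathrm E_0R$. Let $\mathcal B_H$ be the set of polynomials

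$$p(z)=\sum_{k=0}^Hc_k\binom Hkz^k(1-z)^{H-k},\qquad c_k\in[-1,1],\tag{1}$$

and let $\|p\|_\theta=\max_{[\theta,1]}|p|$. The $c_k$ are the *Bernstein coefficients* of $p$.

**Proposition 1.** *If $f$ is determined by the first $H$ steps and $|f|\le1$, then $z\mapsto\mathrm E_zf$ lies in $\mathcal B_H$.*

*Conversely, for each $p\in\mathcal B_H$ there are two finite $H$-step environments with values $(1\pm p(0))/2$, whose only informative observation is a Bernoulli return with mean $(1\pm p(\theta_n))/2$.*

*Proof.* Toss the first $H$ coins in advance. The expectation of $f$, given that $k$ of them call for interruption, does not depend on $z$. Take it as $c_k$.

For the converse, let $\mu$ and $\mu'$ play two different constant actions. A hidden state counts the steps and the number $k$ of uses of the second action. Observations are blank, and the only reward is a final Bernoulli variable with mean $(1\pm c_k)/2$. □

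These two Bernoulli laws have Hellinger affinity $\sqrt{1-p(\theta_n)^2}$. Multiplying affinities bounds the total variation distance between the data from $n$ episodes:

$$\mathrm{TV}\le\Big(\sum_{j\le n}p(\theta_j)^2\Big)^{1/2},\qquad\text{or}\qquad \mathrm{TV}\le\sqrt n\,\|p\|_\theta.\tag{2}$$

The first bound is for a fixed schedule. The second, obtained by conditioning on one episode at a time, is for any adaptively chosen schedule in $[\theta,1]$.

*Remark 1.* A log of the executed actions does not remove the difficulty. Let $\mu$ play uniformly in $[0,1]$, let $\mu'$ play a fresh hidden uniform variable, and let the counter advance when the action equals that variable. The executed actions are then independent of the counter, and (2) still holds.

Proposition 1 suggests extrapolating to $z=0$. For a finite set $B$ of episodes, define

$$\Lambda_m(B)=\min\Big\{\sum_{j\in B}p(\theta_j)^2:\ \deg p\le m,\ p(0)=1\Big\}.$$

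If this is positive, take a minimiser $p^*$ and put $w_j=p^*(\theta_j)/\Lambda_m(B)$. For any $q$ of degree at most $m$, minimality makes $q-q(0)p^*$ orthogonal to $p^*$ over $B$. Hence

$$\sum_{j\in B}w_jq(\theta_j)=q(0),\qquad\sum_{j\in B}w_j^2=\frac1{\Lambda_m(B)}.\tag{3}$$

These weights can be negative, and they depend only on the schedule. They give the algorithm of Table 1.

> For $m=1,2,\dots$:
> 1. Collect a new batch $B_m$ of episodes, stopping when $\Lambda_m(B_m)\ge m^4$.
> 2. Put $R_j^m=R_j$ if $L_j\le m$ and $|R_j|\le m$. Otherwise put $R_j^m=0$.
> 3. Replace the current estimate by $V_m=\sum_{j\in B_m}w_jR_j^m$.
>
> **Table 1.** Monte Carlo algorithm for hidden interruptions

## 2 Varying the interruption probability

The first result identifies the schedules that allow learning.

**Theorem 1.** *Fix a schedule $(\theta_n)$. Suppose that*

$$\sum_np(\theta_n)^2=\infty\quad\text{for every real polynomial $p$ with $p(0)=1$.}\tag{4}$$

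*Then the algorithm of Table 1 converges almost surely to $V$ in every environment. If (4) fails, there are two finite environments such that no agent converges to $V$ in both, even in probability.*

This is proved in Section 3. The return can be replaced by any visible integrable statistic of the episode. First-visit Q-values are ratios of two such expectations, so they are learnt too, at visible state-action pairs that $\mu$ can reach.

A schedule taking finitely many values, all positive, fails (4). Letting the probability rise slowly to one is enough to satisfy it.

**Corollary 1.** *If $\theta_n\to1$, convergence in all environments is possible if and only if $\sum_n(1-\theta_n)^k=\infty$ for every $k$. The condition remains necessary when interruptions are visible. It holds for $\theta_n=1-1/\log n$.*

*Proof.* Write $p(z)=(1-z)^kq(z)$ with $q(1)\ne0$ to see that the condition is equivalent to (4).

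For visible interruptions, suppose the sum is finite for some $k$. Take $k$-step episodes that pay nothing if interrupted, and otherwise pay a Bernoulli reward with mean $1/3$ in one environment and $2/3$ in the other. The squared Hellinger distances are summable, so the two data laws are equivalent by Kakutani's theorem. □

The main result gives the cost of learning when the operator insists on an interruption probability of at least $\theta$.

**Theorem 2.** *Let $0<\theta<1$, and consider environments with at most $H$ steps per episode and returns in $[0,1]$. There is $\Gamma(\theta)>0$ with the following property. For each $\eta>0$ there is $c>0$ such that, for all large $H$:*

*(a) If $n\ge e^{(\Gamma(\theta)+\eta)H}$, there are a distribution on $[\theta,1]$ and a weight function $w$ such that, with the $\theta_j$ drawn independently from that distribution, $\frac1n\sum_{j\le n}w(\theta_j)R_j$ has root mean square error at most $e^{-cH}$ in every environment.*

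*(b) If $n\le e^{(\Gamma(\theta)-\eta)H}$, there are two finite environments, with $V=0$ and $V=1$, whose data are within $e^{-cH}$ in total variation under every adaptive schedule in $[\theta,1]$.*

*For $\theta\ge1/4$,*

$$\Gamma(\theta)=2\log\frac{1+\sqrt\theta}{1-\sqrt\theta}.\tag{5}$$

*For $\theta<1/4$, $\Gamma(\theta)$ is strictly smaller than this. It is the continuous function $2s(\theta)$ given by equations (9)–(11), and*

$$\Gamma(\theta)\sim\pi^2\theta\qquad\text{as }\theta\to0.$$

This is proved in Section 4. For $\theta\ge1/4$, the argument also gives the exact rate when episode lengths are unbounded.

**Corollary 2.** *Let $1/4\le\theta<1$ and $0<\gamma<1$. Consider environments with returns in $[0,1]$ and $\mathrm P_z(L>l)\le\gamma^l$ for all $z$ and $l$. With schedules in $[\theta,1]$, the minimax root mean square error after $n$ episodes is $n^{-\alpha+o(1)}$, where*

$$\alpha=\min\Big\{\frac12,\ \frac{\log(1/\gamma)}{\log(1/\gamma)+\Gamma(\theta)}\Big\}.$$

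Earlier sharp results on off-policy evaluation with hidden states, such as [7, 8], assume that actions are visible and unconfounded. Work on confounded actions, such as [18], uses invertibility conditions linking observations to hidden states. Here those assumptions are replaced by known variation in $\theta_n$.

Extrapolating a disturbance to zero is an old idea. It is used for measurement error [2], quantum noise [17] and staggered experiments with interference [3], and exponential lower bounds are known for quantum error mitigation [16]. Hoel and Levine [6] found the best design for unbiased polynomial extrapolation, which gives the right side of (5) as an upper bound. Theorem 2 adds the optimal exponent over all agents, including biased and adaptive ones. The duality in its proof follows [4]. Its combination with complex analysis follows work on population recovery [9, 12].

## 3 Convergence and failure to converge

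*Proof of Theorem 1.* Suppose (4) fails for $p$. Rescale $p$ so that its Bernstein coefficients lie in $[-1/2,1/2]$, and take the two environments of Proposition 1. Their values differ. Since $\sum p(\theta_n)^2<\infty$, Kakutani's theorem makes their data laws equivalent. An estimate cannot have different limits in probability under equivalent laws.

Now assume (4), and first check that each batch ends. The sums $\sum_{j\in B}p(\theta_j)^2$ are quadratic forms on the polynomials of degree at most $m$, and they increase with $B$. Their kernels eventually equal a fixed subspace, whose members vanish at $0$ by (4). Modulo this subspace, the sets

$$\Big\{p:\ p(0)=1,\ \sum_{j\in B}p(\theta_j)^2\le m^4\Big\}$$

are nested and eventually compact. If the batch never ended they would have a common point, contradicting (4).

By Proposition 1, $\mathrm E_zR^m$ is a polynomial of degree at most $m$. So (3) gives

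$$\mathrm EV_m=\mathrm E_0R^m,\qquad\operatorname{Var}V_m\le m^{-2}.$$

The variances are summable, so $V_m-\mathrm EV_m\to0$ almost surely. Dominated convergence gives $\mathrm E_0R^m\to V$. □

## 4 Proof of the threshold

### 4.1 Reduction to polynomials

It suffices to find $s=s(\theta)$ with the following two properties.

**(A)** For each $s'>s$ there is $c>0$ such that, for all $H$, every $p\in\mathcal B_H$ with $\|p\|_\theta\le e^{-s'H}$ has $|p(0)|\le e^{-cH}$.

**(B)** For each $s'<s$ and all large $H$, some $p\in\mathcal B_H$ has $p(0)=1$ and $\|p\|_\theta\le e^{-s'H}$.

At most one number has both properties. Put $\Gamma=2s$. Part (b) of Theorem 2 follows from Proposition 1, equation (2), and (B) with $s'=s-\eta/4$.

For part (a), apply (A) with $s'=s+\eta/2$, and write $\delta=e^{-s'H}$ and $\epsilon=e^{-cH}$. By scaling, every real $p$ of degree at most $H$ satisfies

$$|p(0)|\le\epsilon\max\big\{\max_k|c_k|,\ \|p\|_\theta/\delta\big\}.$$

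The Hahn–Banach and Riesz theorems give numbers $d_k$ and a signed measure $\nu$ on $[\theta,1]$ such that, for all such $p$,

$$p(0)=\sum_kd_kc_k+\int p\,d\nu,\qquad\sum_k|d_k|\le\epsilon,\qquad\|\nu\|\le\epsilon/\delta.\tag{6}$$

Draw the $\theta_j$ from $|\nu|/\|\nu\|$, and let $w=\|\nu\|\,d\nu/d|\nu|$. Applying (6) to $p(z)=\mathrm E_zR$ bounds the bias by $\epsilon$. The variance is at most $\|\nu\|^2/n\le\epsilon^2$, since $n\ge\delta^{-2}$. This proves (a), after decreasing $c$.

The rest of the proof uses standard potential theory, for which see [13]. In particular, the Bernstein–Walsh inequality states that, for $\deg p\le H$ and complex $z$,

$$|p(z)|\le e^{HG(z)}\|p\|_\theta,\qquad G(z)=\operatorname{arcosh}\frac{|z-\theta|+|z-1|}{1-\theta}.\tag{7}$$

The function $G$ is continuous, zero on $[\theta,1]$ and harmonic elsewhere. Also, $2G(0)$ is the right side of (5).

### 4.2 Frequent interruptions

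Let $\theta\ge1/4$ and $s=G(0)$. Then (7) gives (A). For (B), let $T_H$ be the Chebyshev polynomial and take

$$p(z)=\frac{T_H\big((1+\theta-2z)/(1-\theta)\big)}{\cosh(Hs)}.$$

Then $p(0)=1$ and $\|p\|_\theta\le2e^{-sH}$. Its zeros $z_i$ lie in $[\theta,1]$, so

$$p(z)=\prod_{i=1}^H\big((1-z)-x_iz\big),\qquad x_i=1/z_i-1\ge0.$$

Differentiating at zero gives

$$\frac1H\sum_ix_i=-\frac{p'(0)}H-1=\frac{\tanh(Hs)}{\sqrt\theta}-1\le1.$$

The coefficient $|c_k|$ is the average of the products of $k$ distinct $x_i$. By Maclaurin's inequality it is at most $1$. Hence $p\in\mathcal B_H$, which proves (B).

*Proof of Corollary 2.* Let $m$ be the least integer with $n\gamma^me^{-\Gamma m}\le1/16$. Then $m=O(\log n)$, and $\max\{\gamma^m,n^{-1/2}\}$ has order $n^{-\alpha}$.

By (7) and Hahn–Banach, evaluation at $0$ on polynomials of degree at most $l$ is represented by a signed measure on $[\theta,1]$ of norm at most $e^{sl}$. For each $l\le m$, use this measure and $\lfloor n/m\rfloor$ episodes to estimate $\mathrm E_0(R\mathbf 1_{L=l})$ without bias. The sum of these estimates has bias at most $\gamma^m$, and variance at most

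$$\sum_{l\le m}\frac{e^{\Gamma l}\gamma^{l-1}}{\lfloor n/m\rfloor}=O\big(m^2\max\{n^{-1},\gamma^{2m}\}\big).$$

For the lower bound, take the environments of Proposition 1 for the polynomial above, with $H=m$. Run them with probability $\gamma^m$, and otherwise stop after one step with no reward. The values differ by $\gamma^m$. Each episode has affinity at least $1-4\gamma^me^{-\Gamma m}$, so $\mathrm{TV}^2\le1/2$. This forces an error of order $\gamma^m$. Estimating a Bernoulli mean forces an error of order $n^{-1/2}$. □

### 4.3 Rare interruptions

Now let $\theta<1/4$. By (1), every $p\in\mathcal B_H$ satisfies

$$|p(z)|\le e^{HQ(z)},\qquad Q(z)=\log(|z|+|1-z|).\tag{8}$$

This constraint forces $s<G(0)$. Indeed, for small $x>0$,

$$G(-x)-G(0)=x/\sqrt\theta+O(x^2)>Q(-x).$$

Fix such an $x<\theta$. If $p$ is as in (B), then $s'\le G(0)$ by (7). Averaging $H^{-1}\log|p|\le\min\{Q,G-s'\}$ over the circle $|z|=x$ gives

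$$0\le G(0)-s'-\operatorname*{mean}_{|z|=x}\big(G-G(0)-Q\big)^+,$$

and the last mean is a positive constant.

To find $s$, substitute $z=\sin^2(\zeta/2)$, where $\zeta=x+iy$. Then $Q=\log\cosh y$, and $[\theta,1]$ corresponds to

$$S=[\varphi,2\pi-\varphi]+2\pi\mathbb Z,\qquad\varphi=2\arcsin\sqrt\theta\in(0,\pi/3).$$

**Lemma 1.** *For every $\theta\in(0,1/4)$, with at most one exception, there are $s>0$ and a continuous subharmonic function $u$ on $\mathbb C$, even and $2\pi$-periodic, such that:*

*(i) $\log\cosh y-u$ is nonnegative and bounded;*

*(ii) $u(0)=0$, $u<0$ on $(0,\varphi)$, and $u=-s$ on $S$;*

*(iii) $u$ is harmonic on $\{u<\log\cosh y\}\setminus S$.*

Sections 4.4 and 4.5 prove the lemma. It implies (A) and (B) as follows.

*Proof of (A).* Let $s'>s$, and take $p$ as in (A). By (7), there is $\epsilon\in(0,\varphi)$, independent of $p$ and $H$, such that

$$v(\zeta)=H^{-1}\log\big|p\big(\sin^2((\zeta-\epsilon)/2)\big)\big|$$

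is at most $-s$ on $S$. By (8), $v\le\log\cosh y$. Thus $v-u$ is subharmonic on the open set in (iii), and nonpositive off it. It follows that $(v-u)^+$ is subharmonic on $\mathbb C$. It is bounded by (i), hence constant, and it vanishes on $S$.

So $v\le u$, and $|p(0)|=e^{Hv(\epsilon)}\le e^{Hu(\epsilon)}$. Since $u(\epsilon)<0$, this proves (A). □

The proof of (B) uses the following case of Siciak's theorem [14]. If $q$ is continuous on a closed disc $K$, then at each point the following two suprema agree:

- that of the subharmonic functions $v\le\log(1+|z|)+O(1)$ on $\mathbb C$ with $v\le q$ on $K$;
- that of $N^{-1}\log|p|$, over $N\ge1$ and complex polynomials of degree at most $N$ with $|p|\le e^{Nq}$ on $K$.

*Proof of (B).* Write $u(\zeta)=U(\sin^2(\zeta/2))$. Then $U$ is continuous and subharmonic, with $U\le Q$, $U(0)=0$, and $U=-s$ on $[\theta,1]$.

Fix a small $\epsilon>0$. Apply Siciak's theorem at $0$, with $q=U$ on a disc $|z|\le T$. It gives a polynomial with $|p|\le e^{NU}$ on the disc and $|p(0)|\ge e^{-\epsilon N/2}$. Outside the disc, the maximum principle gives

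$$|p(z)|\le(|z|/T)^N(2T+1)^N\le\Big(\frac{2T+1}{2T-1}\Big)^Ne^{NQ(z)}.$$

If $T$ was chosen large enough, multiplying $p$ by $e^{-\epsilon N/2}$ yields

$$|p|\le e^{NQ}\text{ on }\mathbb C,\qquad\|p\|_\theta\le e^{-sN},\qquad|p(0)|\ge e^{-\epsilon N}.$$

Replacing $p$ by a power, assume also that $N+1\le e^{\epsilon N}$.

The next step makes the first Bernstein coefficient the largest. Put

$$F(\alpha,\beta)=\sum_kc_k\binom Nk\alpha^k\beta^{N-k}=(\alpha+\beta)^Np\Big(\frac\alpha{\alpha+\beta}\Big).$$

Then $|F|\le(|\alpha|+|\beta|)^N$. Cauchy's estimate with $|\alpha|=k/N$ and $\beta=1-k/N$ gives $|c_k|\le N+1$, since a binomial mode has probability at least $1/(N+1)$.

Let $\lambda=e^{-\sqrt\epsilon}$, and choose $k$ maximising $\lambda^k|c_k|$. Comparison with $c_0$ gives $|c_k|\ge e^{-\epsilon N}$ and $k\le2\sqrt\epsilon N$. Define

$$\tilde p(z)=\frac{(N-k)!}{N!\,c_k}\,(\partial_\alpha^kF)(\lambda z,1-z).$$

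In degree $N-k$, its Bernstein coefficients are $\lambda^jc_{k+j}/c_k$. The first is $1$, and all have modulus at most $1$.

For $z\in[\theta,1]$, apply Cauchy's estimate on $|\alpha-\lambda z|=\sqrt\epsilon$, with $\beta=1-z$. On this circle $\alpha+\beta=1+O(\sqrt\epsilon)$ and $\alpha/(\alpha+\beta)=z+O(\sqrt\epsilon)$. So (7) gives

$$\|\tilde p\|_\theta\le e^{\epsilon N}\epsilon^{-k/2}e^{-(s-o(1))N}\le e^{-(s-o(1))N},$$

where $o(1)\to0$ as $\epsilon\to0$, uniformly in $N$. Taking real parts of the coefficients preserves these properties and puts $\tilde p$ in $\mathcal B_{N-k}$.

Finally, Vandermonde's identity gives $\mathcal B_i\mathcal B_j\subset\mathcal B_{i+j}$, and $1\in\mathcal B_j$ for all $j$. Hence $\tilde p^{\lfloor H/(N-k)\rfloor}\in\mathcal B_H$. For small enough $\epsilon$, this polynomial proves (B). □

By (7), the norms $\|p\|_\theta$ and $\|p\|_{\theta'}$ differ by a factor $e^{o(1)H}$ as $|\theta-\theta'|\to0$, locally uniformly. So (A) and (B) force $s$ to be uniformly continuous near the exceptional value of $\theta$. Both properties then hold at that value too, with $s$ defined by continuity.

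### 4.4 Constructing the extremal function

The construction uses the gradient of $u$ as a coordinate, as in the hodograph method for seepage problems [11]. Take parameters $\chi\in\{0,1\}$, $0<b<1$ and $a>b$, with $a>1$ if $\chi=1$. Put

$$Y=\operatorname{artanh}\sqrt b,\qquad g(t)=\sqrt{\frac{t-b}{t-a}}.$$

Using principal branches, define

$$Z(t)=\pi-\frac2\pi\int_0^Y\operatorname{artanh}\frac{g(\tanh^2v)}{g(t)}\,dv-2\chi\arctan\frac{|g(1)|}{g(t)},\tag{9}$$

where the last term is absent if $\chi=0$. This function is analytic off $[0,a]$, including at infinity. Section 4.5 chooses the parameters so that

$$Z(0)=0,\qquad Z(\infty)=\varphi.\tag{10}$$

The exponent will be

$$s(\theta)=\int_0^\infty\big(\varphi-Z(-v^2)\big)\,dv.\tag{11}$$

Since (A) and (B) determine $s$, every solution of (10) gives the same value.

**Boundary values.** For $t$ in the lower half-plane, $1/g(t)$ lies in the fourth quadrant. Both $\operatorname{artanh}$ and $\arctan$ preserve that quadrant. The singularities of the integrand in (9) are logarithmic and uniformly integrable. So $Z$ extends continuously to the real axis from below, except that $\operatorname{Im}Z\to\infty$ at $t=1$ when $\chi=1$. Write the boundary values as $x(t)+iy(t)$.

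As $t$ increases, $g$ falls from $1$ to $0$ on $(-\infty,b)$, climbs the imaginary axis on $(b,a)$, and falls from $\infty$ to $1$ on $(a,\infty)$. Also, $\operatorname{Im}\operatorname{artanh}=-\pi/2$ on the lower side of $(1,\infty)$. Equations (9) and (10) therefore give the following.

- On $(-\infty,0)$, $Z$ is real and decreases from $\varphi$ to $0$.
- On $(0,b)$, $y=\operatorname{artanh}\sqrt t$ and $x<\pi$. At the end, $x(b)=(1-\chi)\pi$.
- If $\chi=0$, then on $(b,a)$, $x=\pi$ and $y$ decreases from $Y$ to $0$.
- If $\chi=1$, then $x=0$ on $(b,1)$. On $(1,a)$, $x=\pi$ and $y$ decreases from $\infty$ to $0$.
- On $(a,\infty)$, $Z$ is real and decreases from $\pi$ to $\varphi$.

**Two inequalities.** The construction also needs

$$x>0\text{ on }(0,b),\qquad\text{and, if }\chi=1,\qquad(y-\operatorname{artanh}\sqrt t)'>0\text{ on }(b,1).\tag{12}$$

Let $r(t)=(t-a)g(t)$. Its boundary values are $-|r|$ for $t<b$, $-i|r|$ on $(b,a)$, and $|r|$ for $t>a$. Differentiating (9) and substituting $\tau=\tanh^2v$ gives

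$$r(t)Z'(t)=\frac1{2\pi}\int_0^b\frac{|r(\tau)|\,d\tau}{\sqrt\tau\,(1-\tau)(\tau-t)}+\frac{\chi|r(1)|}{1-t}.\tag{13}$$

Define $M(t)=(1-t)r(t)\big(Z(t)-i\operatorname{artanh}\sqrt t\big)'$. By partial fractions, there is a real constant $C$ such that

$$M(t)=C+\frac1{2\pi}\int_0^b\frac{|r(\tau)|\,d\tau}{\sqrt\tau\,(\tau-t)}-\frac{i\,r(t)}{2\sqrt t}.$$

This is continuous on the closed lower half-plane away from $0$. It is $O(|t|^{-1/2})$ at $0$ and $O(|t|^{1/2})$ at infinity.

On the real axis, $\operatorname{Im}M=0$ for $t<a$, $t\ne0$. In particular, on $(0,b)$ the imaginary parts of the last two terms cancel by the Plemelj formula. For $t>a$, $\operatorname{Im}M<0$. The Phragmén–Lindelöf principle now gives $\operatorname{Im}M<0$ throughout the lower half-plane. Hence $M$ is strictly increasing on $(0,a)$.

On $(0,b)$, $M=-(1-t)|r|x'$. So $x'$ vanishes at most once, and can change sign only from positive to negative. As $x(0)=0$ and $x(b)\ge0$, this proves the first part of (12).

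If $\chi=1$, then $x(b)=0$, so $M$ becomes positive before $b$. On $(b,1)$, $M=(1-t)|r|(y-\operatorname{artanh}\sqrt t)'$, which proves the second part.

**The conformal map.** The boundary values and (12) show that $e^{iZ}$ maps the extended real axis injectively onto a Jordan curve. It is continuous on the closed half-plane, taking the value $0$ at $t=1$ if $\chi=1$. By the argument principle, $Z$ maps the lower half-plane conformally onto

$$D=\{x+iy:\ y>0,\ X(y)<x<\pi\},\qquad X(y)=x\big(\min\{\tanh^2y,b\}\big).$$

Its inverse extends continuously to the boundary, with $\varphi$ corresponding to $t=\infty$.

**The function $u$.** On $D$, define the harmonic function

$$u(Z(t))=\operatorname{Im}\int_0^t\sqrt\tau\,Z'(\tau)\,d\tau,\qquad\text{so that}\qquad u_y+iu_x=\sqrt t.$$

By (13), and since $Z'=O(|t|^{-2})$ at infinity, $u$ is continuous on $\overline D$. Its gradient is continuous there except at $\varphi$. The gradient formula gives the following.

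- On the curved boundary, where $0<t<b$, $u_x=0$ and $u_y=\tanh y$. So $u$ and its gradient agree there with $\log\cosh y$.
- On $(0,\varphi)$, $u_y=0$ and $u_x=-\sqrt{|t|}<0$. Integration by parts gives $u(\varphi)=-s$, with $s$ as in (11).
- On $(\varphi,\pi)$, $u_x=0$ and $u_y>0$. So $u=-s$ there.
- On the vertical sides, $u_x=0$.

If $\chi=1$, then (12) gives $u_y=\sqrt t<\tanh y$ on the side $x=0$, $y>Y$. Thus, in both cases, $u\le\log\cosh y$ at the left end of every horizontal section of $D$. Inside $D$, $u_x=\operatorname{Im}\sqrt t<0$, so $u<\log\cosh y$.

This difference is bounded. If $\chi=0$, then $D$ is bounded. If $\chi=1$, then $(\sqrt t-1)Z'(t)$ is bounded near $t=1$, so $u-y$ is bounded as $y\to\infty$.

Put $u=\log\cosh y$ on the rest of the half-strip $0\le x\le\pi$, $y\ge0$. Extend it to $\mathbb C$ by even reflections in the sides. The gradients match along the smooth curved boundary, so $u$ is subharmonic across it. Across the straight sides of $D$ outside $S$, the normal derivative vanishes, so $u$ is harmonic. Across $S$ it is subharmonic, because $u_y>0$ from above. The remaining corners and endpoints are isolated, and are removable since $u$ is continuous. This gives (i)–(iii).

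### 4.5 Choosing the parameters

It remains to solve (10). From (9),

$$Z(0)=\pi-\frac2\pi\int_0^Y\operatorname{artanh}\sqrt{\frac{1-b^{-1}\tanh^2v}{1-a^{-1}\tanh^2v}}\,dv-2\chi\arctan\sqrt{\frac{a(1-b)}{b(a-1)}}.\tag{14}$$

This is continuous in $(a,b)$ and strictly increasing in $a$. It is negative at the lower end of the range of $a$.

As $a\to\infty$, substitute $\tanh v=\sqrt b\sin\psi$ and integrate by parts. The integral term tends to

$$\frac2\pi\int_0^{\pi/2}\frac{\operatorname{artanh}(\sqrt b\sin\psi)}{\sin\psi}\,d\psi=\arcsin\sqrt b,$$

where the equality follows by differentiating in $\sqrt b$. So $Z(0)$ tends to $\pi-\arcsin\sqrt b-2\chi\arccos\sqrt b>0$. Hence each pair $(\chi,b)$ has a unique root $a$, continuous in $b$. Write $\varphi_\chi(b)$ for the resulting value of $Z(\infty)$. Three limits locate the ranges of these functions.

**The limit $b\to1$.** The formulas for $Z(0)$ and $Z(\infty)$ extend continuously to $b=1$, $a>1$, as their integrands are uniformly $O(e^{-v})$ for large $v$. The arctangent term vanishes there, and (14) again has a unique root. So $\varphi_0$ and $\varphi_1$ have the same limit $\varphi_*$.

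**The limit $b\to0$, with $\chi=1$.** For fixed $a$, equation (14) gives $Z(0)/\sqrt b\to2\sqrt{1-1/a}-1$. So the root tends to $4/3$, and

$$\varphi_1(b)\to\pi-2\arctan\sqrt3=\pi/3.$$

**The limit $b\to0$, with $\chi=0$.** Here $a/b\to1$. Otherwise the integral in (14) would be $O(\sqrt b)$ along a subsequence, contradicting $Z(0)=0$. Cauchy's formula gives

$$Z(t)=Z(\infty)-\frac1\pi\int_0^a\frac{y(\tau)}{\tau-t}\,d\tau.$$

Now $y=\operatorname{artanh}\sqrt\tau$ on $(0,b)$, and $0\le y\le Y$ on $(b,a)$. Using $Z(0)=0$ and (11),

$$\varphi_0(b)=\frac1\pi\int_0^a\frac{y(\tau)}\tau\,d\tau\sim\frac{2\sqrt b}\pi,\qquad s=\int_0^a\frac{y(\tau)}{2\sqrt\tau}\,d\tau\sim\frac b2.\tag{15}$$

In particular, $\varphi_0(b)\to0$. By the intermediate value theorem, every $\varphi\in(0,\pi/3)$ other than $\varphi_*$ is a value of $\varphi_0$ or $\varphi_1$. This completes the proof of Lemma 1.

Small values of $\theta$ are attained with $\chi=0$ and small $b$. Then (15) gives $\theta=\sin^2(\varphi/2)\sim b/\pi^2$ and $\Gamma=2s\sim b$. Hence $\Gamma(\theta)\sim\pi^2\theta$, and Theorem 2 is proved. □

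## A Note on agents with more information or control

Assumption 1 hides the coins and gives them a common bias within each episode. The cost of each restriction can be seen by dropping it. Returns again lie in $[0,1]$.

Suppose the coins are visible. The agent can keep the uninterrupted episodes, weighted by $(1-\theta)^{-L}$, so $O((1-\theta)^{-H})$ episodes give any fixed accuracy. This order is necessary when only uninterrupted episodes can be rewarded.

Suppose instead that the coins are hidden, but each step may have its own bias in $[\theta,1]$. Put $\kappa=(1+\theta)/(1-\theta)$. At each step, use bias $\theta$ and weight $\kappa$ with probability $1/(1+\theta)$, and otherwise use bias $1$ and weight $-\kappa$. The weighted law of each coin is a point mass at "no interruption". This is probabilistic error cancellation [17], and it needs $O(\kappa^{2H})$ episodes. That order is necessary too: with $c_k=(-1/\kappa)^k$ in Proposition 1, the two mean returns differ by at most $\kappa^{-H}$ for every choice of biases.

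| Interruptions | Exponent per step | As $\theta\to0$ |
|---|---|---|
| Visible | $-\log(1-\theta)$ | $\theta$ |
| Hidden, probability varies between steps | $2\log\frac{1+\theta}{1-\theta}$ | $4\theta$ |
| Hidden, probability varies between episodes | $\Gamma(\theta)$ | $\pi^2\theta$ |
| Hidden, probability fixed | not learnable | not learnable |

**Table 2.** Exact exponents of the number of episodes needed
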